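# The Exact Condition on Bounded Proximal Parameters in the Non-Hilbert Spaces $L^p[0,1]$ and $\ell^2(Y)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** By a theorem of Brézis and Lions, the proximal point algorithm in a Hilbert space converges weakly to a zero, when one exists, as soon as $\sum r_n^2=\infty$. Its Banach space versions assume $\liminf r_n>0$. We determine the exact condition on bounded parameters in $L^p[0,1]$, $1<p<\infty$, $p\ne2$, and in $\ell^2(Y)$, where $Y$ is any finite-dimensional, smooth, strictly convex, non-Euclidean space. All weak cluster points are zeros, for every maximal monotone operator having a zero, if and only if $\sum r_n=\infty$ and, for some $\epsilon>0$, the runs of parameters below $\epsilon$ have bounded sums. In $\ell^2(Y)$ the same condition characterizes weak convergence to a zero. Thus no sequence tending to zero is admissible, even in spaces arbitrarily close to Hilbert space whose duality mapping is weakly sequentially continuous. In the same spaces, the residuals for constant parameters can tend to zero arbitrarily slowly along a subsequence.

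## 1. Introduction

Throughout, $X$ is a real uniformly smooth and uniformly convex Banach space. Its normalized duality mapping $J:X\to X^*$ is determined by $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$. For a maximal monotone operator $T:X\to2^{X^*}$, the proximal point algorithm with parameters $r_n>0$ is

$$x_n=(J+r_nT)^{-1}Jx_{n-1},\qquad n=1,2,\ldots.\tag{1.1}$$

Equivalently,

$$a_n:=\frac{Jx_{n-1}-Jx_n}{r_n}\in Tx_n.\tag{1.2}$$

In a Hilbert space this method goes back to Martinet [1] and Rockafellar [2]. Brézis and Lions [3] proved that, if $T^{-1}0\neq\emptyset$, then

$$\|a_n\|\le \operatorname{dist}(x_0,T^{-1}0)\Big(\sum_{i\le n}r_i^2\Big)^{-1/2},\tag{1.3}$$

and that $\sum r_n^2=\infty$ implies weak convergence to a zero.

In Banach spaces, Kamimura and Takahashi [4] obtained a strongly convergent hybrid variant. Kamimura, Kohsaka and Takahashi [5] proved weak convergence of (1.1) when $J$ is weakly sequentially continuous and

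$$\liminf_{n\to\infty}r_n>0.\tag{1.4}$$

Takahashi and Zembayashi [6] treated equilibrium problems, and Zeng, Lin and Yao [7, Theorem 4.2] combined a generalized equilibrium problem with two maximal monotone operators. These weak convergence theorems all keep (1.4). A quantitative study of [5] is given in [8].

We ask how much of (1.4) is needed. The answer is the following condition.

**(S)** $\sum r_n=\infty$, and there is $\epsilon>0$ such that every block of consecutive terms of $\{r_n\}$, all smaller than $\epsilon$, has sum at most $1/\epsilon$.

No null sequence satisfies (S), and for monotone sequences (S) is equivalent to (1.4).

In Section 3 we check that (S) is sufficient in every $X$: all weak cluster points are zeros, and the sequence converges weakly if $J$ is weakly sequentially continuous. The main result, Theorem 5.1, is the converse for bounded parameters. It holds whenever $X$ contains isometrically $L^p[0,1]$ with $p\ne2$, or $\ell^2(Y)$ with $Y$ finite-dimensional and non-Euclidean. Hence in $\ell^2(Y)$ the exact condition jumps from $\sum r_n^2=\infty$ to (S) as soon as $Y$ ceases to be Euclidean. Under the same assumption on $X$, Theorem 5.3 shows that (1.3) has no substitute, even for $r_n\equiv1$. Corollary 5.4 shows that the scheme of [7] can also diverge for every nonsummable null sequence of parameters.

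The proof of (1.3) rests on the fact that $\|a_n\|$ does not increase. In Section 4 we show that the asymmetry of $\langle x,Jy\rangle$ allows a trajectory to slow down and speed up again by arbitrary factors, with almost no loss of norm. It can therefore wait until the parameters are very small, circle in a fixed plane for a while, and leave again.

Three ideas are borrowed. Prescribing an orbit and then extending the operator goes back at least to Genel and Lindenstrauss [9]; Bauschke and Tung [10] do so in Hilbert space along a curve with a translation-invariant kernel. The exchange of energy between three resonant oscillations is modelled on wave mixing in nonlinear optics [11]. Perturbing the Euclidean norm by a spherical harmonic is a classical device in convex geometry; see [12].

## 2. Preliminaries

Put $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$. By (1.2), for every $z\in X$,

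$$\phi(z,x_n)+\phi(x_n,x_{n-1})=\phi(z,x_{n-1})-2r_n\langle x_n-z,a_n\rangle.\tag{2.1}$$

In particular, $\phi(z,x_n)$ is nonincreasing when $z\in T^{-1}0$.

The mapping $J$ is strictly monotone and uniformly continuous on bounded sets, and the resolvents in (1.1) are single-valued and everywhere defined [13]. The number $\langle x,Jy\rangle$ is a directional derivative of $\frac12\|\cdot\|^2$, so linear isometric embeddings preserve it.

The negative results use the following hypothesis.

**Assumption N.** $X$ contains a linear isometric copy of one of these spaces:

(a) $\ell^2(Y)$, where $Y$ is finite-dimensional and its norm does not come from an inner product;

(b) $L^p[0,1]$, where $1<p<\infty$ and $p\ne2$.

If $Y$ is finite-dimensional, smooth and strictly convex, then $\ell^2(Y)$ is uniformly smooth and uniformly convex [14]. Its duality mapping acts coordinatewise and is therefore weakly sequentially continuous. Taking $Y=\ell_p^2$ with $p$ near $2$ gives such spaces arbitrarily close to Hilbert space.

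**Lemma 2.1** (Kamimura and Takahashi [4]). *If $\{u_n\},\{v_n\}\subset X$ are bounded and $\phi(u_n,v_n)\to0$, then $u_n-v_n\to0$.*

**Lemma 2.2** (see [15, Chapter 1]). *The spaces $\mathcal S_m$ of spherical harmonics of degree $m$ decompose $L^2(S^7)$ into pairwise inequivalent, absolutely irreducible representations of $O(8)$. For $P\in\mathcal S_4$, continuous $f$ and $|w|=1$, the Funk–Hecke formula reads*

$$\int_{S^7}f((u,w))P(u)\,du=C\,P(w)\int_{-1}^1f(t)(40t^4-20t^2+1)(1-t^2)^{5/2}dt,$$

*where $C>0$ is an absolute constant.*

**Lemma 2.3** (Debrunner and Flor [16]). *Let $B$ be a closed ball of $X^*$ and let $M\subset X\times B$ be monotone. For every $x\in X$ there is $a\in B$ such that $M\cup\{(x,a)\}$ is monotone.*

We also use the standard fact that the mean of an integrable random vector with values in a convex subset of $\mathbb R^N$ belongs to that subset, whether or not it is closed.

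## 3. Weak Convergence Theorem

**Theorem 3.1.** *Let $T^{-1}0\ne\emptyset$ and let $\{r_n\}$ satisfy (S). Then the sequence (1.1) is bounded and all its weak cluster points are zeros of $T$. If $J$ is weakly sequentially continuous, it converges weakly to a zero.*

*Proof.* Applying (2.1) to a zero shows that $\{x_n\}$ has finite diameter $D$ and that $\phi(x_n,x_{n-1})\to0$. Lemma 2.1 gives $Jx_n-Jx_{n-1}\to0$.

For large $n$, let $l=l(n)$ be the last index $l\le n$ with $r_l\ge\epsilon$. By (S), $l(n)\to\infty$, so $a_{l(n)}\to0$. Use (2.1) with $z=x_l$, together with $\langle x_i-x_l,a_i\rangle\ge\langle x_i-x_l,a_l\rangle$. This gives

$$\phi(x_l,x_n)\le2D\|a_l\|\sum_{l<i\le n}r_i\le\frac{2D}{\epsilon}\|a_l\|\longrightarrow0.$$

Thus $x_n-x_{l(n)}\to0$, and maximal monotonicity shows that every weak cluster point is a zero.

If $u,v$ are two weak cluster points, then $\phi(u,x_n)-\phi(v,x_n)$ converges, and hence so does $\langle u-v,Jx_n\rangle$. Weak sequential continuity of $J$ gives $\langle u-v,Ju-Jv\rangle=0$, so $u=v$. □

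## 4. Monotone Curves with Prescribed Speed

Assumption N is in force throughout this section. In case (a), put $Z=Y^*$ and $q=2$. In case (b), put $Z=\mathbb R$ and $q=p/(p-1)$. Let $\mathcal J$ be the gradient of $\|\cdot\|^q/q$ on $Z$. We always write $\tau=s-t$, and $(\cdot,\cdot)$ denotes a real inner product.

Call a kernel $F$ on $\mathbb R^2$ *representable* if

$$F(s,t)=\int\langle y_\omega(s),\mathcal Jy_\omega(t)\rangle\,d\nu(\omega)$$

for some positive measure $\nu$ and some $y(s)\in L^q(\nu;Z)$. Representability is preserved by:

- sums and averages with finite diagonal;
- multiplication by $\zeta(s)\zeta(t)^{q-1}$, where $\zeta\ge0$;
- multiplication by a real continuous positive definite function $\Gamma(\tau)$.

For the last operation, multiply $y(s)$ by an independent stationary Gaussian process $W_s$ with covariance $\Gamma$, and use $\mathbb E[W_s\mid W_t]=\Gamma(\tau)W_t/\Gamma(0)$.

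The next lemma is the only place where the non-Euclidean geometry enters.

**Lemma 4.1.** *There are an even integer $m\ge4$ and a real function $\Delta$, with $\delta:=\Delta(1)\ne0$, having the following property. Put*

$$P(z_0,z_1,z_2,z_3)=\operatorname{Im}(z_0^{m-3}z_1z_2z_3)\quad\text{on }\mathbb C^4=\mathbb R^8.$$

*Let $w(s)\in\mathbb C^4$ satisfy $P(w(s))=0$, and let $v(s)$ lie in a separable Hilbert space. In case (b), assume also that $|w(s)|^2+|v(s)|^2=1$. Then the kernel*

$$(w(s),w(t))+(v(s),v(t))+\Delta(|w(t)|)\,DP(w(t))w(s)\tag{4.1}$$

*is representable. In case (a), the part not involving $v$ has a representation $y_\omega(s)=A_\omega w(s)$, with linear maps $A_\omega$ and a finite measure.*

*Proof.* The polynomial $P$ is harmonic and homogeneous of degree $m$.

(a) Choose a linear map $A:\mathbb R^8\to Z$ on whose range the parallelogram law fails. The even function $f(w)=\|Aw\|^2$ is not a quadratic form. Its restriction to $S^7$ therefore has a nonzero component $f_m\in\mathcal S_m$ for some even $m\ge4$. Schur orthogonality gives, on $S^7$,

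$$\int_{O(8)}f(Uw)\,(f_m\circ U,P)_{L^2}\,dU=\frac{\|f_m\|_{L^2}^2}{\dim\mathcal S_m}P(w).$$

The weight in this integral is bounded, and $\int f(Uw)\,dU$ is a positive multiple of $|w|^2$. Hence, for small $\delta>0$, there is a finite positive measure $\nu$ with

$$\int\|AUw\|^2d\nu(U)=|w|^2+2\delta|w|^{2-m}P(w).$$

Differentiate at $w(t)$ in the direction $w(s)$. This gives (4.1) without $v$, where $\Delta(r)=\delta r^{2-m}$ and $\Delta(0)=0$. To represent $(v(s),v(t))$, multiply the coordinates of $v(s)$ by a fixed unit vector of $Z$.

(b) Take $m=4$. Let $g$ be a standard Gaussian vector in $\mathbb R^8$, and let $W$ be an independent isonormal Gaussian process on the Hilbert space. Since $|P|\le1$ on $S^7$, the $C^1$ function

$$N(w,v)=\frac{\mathbb E\big[\,|(g,w)+W(v)|^q\,(1+P(g/|g|))\big]}{\mathbb E|g_1|^q}$$

is the $q$th power of an $L^q$ norm. Conditioning on $|g|$ and $W(v)$ and using Lemma 2.2, we get

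$$N(w,v)=(|w|^2+|v|^2)^{q/2}+P(w)\Phi(|w|,|v|)\qquad(w\ne0),$$

with $\Phi$ continuous.

The integrals $I_q=\int_{-1}^1|t|^q(1-t^2)^{5/2}dt$ satisfy $I_{q+2}=\frac{q+1}{q+8}I_q$. Hence $\Phi(1,0)$ is a positive multiple of

$$40I_{q+4}-20I_{q+2}+I_q=\frac{21q(q-2)}{(q+8)(q+10)}I_q\ne0.$$

Differentiating $N/q$ gives (4.1) with $\Delta(r)=\Phi(r,\sqrt{1-r^2})/q$. At $w=0$ we put $\Delta(0)=0$: the perturbation is even in $w$ and vanishes for $w=0$, so its derivative vanishes there. □

**Lemma 4.2.** *There is a symmetric random variable $\xi$ for which $b(\tau)=\mathbb E\cos\xi\tau$ is smooth and supported in $[-1,1]$, and for which*

$$\kappa(\tau)=b(\tau)\sin\tau=\mathbb E\sin((1+\xi)\tau),\qquad k=\kappa',\qquad g=\tfrac12(\kappa-\tau k)$$

*have the following properties.*

(i) *$k$ is positive definite, $k(0)=1$, $k''(0)<0$, and $k(\tau)<1$ for $\tau\ne0$.*

(ii) *There is a smooth even function $\tilde g$, supported in $[-2,2]$, such that both kernels $\tilde g(\tau)\pm g(\tau)$ are representable. Each is a countable sum of kernels represented, with finite measures, by functions vanishing outside bounded intervals.*

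*Proof.* Let $\psi(u)=\exp(-1/(1-u^2))$ on $(-1,1)$ and $\psi=0$ elsewhere. Put $\psi_0=\psi(2\,\cdot)$. Let $\xi$ have a density $\Psi(u)$ proportional to $\int_u^\infty v\,\hat\psi_0(v)^2dv$. This is an even Schwartz function, nonincreasing on $[0,\infty)$. Integration by parts shows that $\tau b(\tau)$ is a multiple of $(\psi_0*\psi_0)'(\tau)$, which gives the support of $b$. Moreover $k(0)=b(0)=1$ and

$$k(\tau)=\int_0^\infty u\,[\Psi(u-1)-\Psi(u+1)]\cos u\tau\,du.$$

The weight is nonnegative, so (i) follows.

Apply Lemma 4.1 to $w(s)=\frac12(\pm1,e^{is},e^{is},e^{-2is})$ and $v=0$. Then $\tilde g_0\pm g_0$ are representable, where $g_0(\tau)=2\sin\tau-\sin2\tau$ and $\tilde g_0$ is an even trigonometric polynomial. The function

$$b_1(s-t)=\int\psi(s-u)\psi(t-u)^{q-1}du\tag{4.2}$$

is smooth, even, and positive exactly on $(-2,2)$.

On $[-1,1]$, the only zero of $g_0$ is a triple zero at $0$. The function $g$ is odd and $g'=-\tau k'/2$, so $g$ also vanishes to order three at $0$. Thus $\Gamma=g/(b_1g_0)$, extended by zero, is smooth, even and compactly supported. Splitting its Fourier transform by sign gives $\Gamma=\Gamma_+-\Gamma_-$, with $\Gamma_\pm$ smooth and positive definite. With $\tilde g=b_1(\Gamma_++\Gamma_-)\tilde g_0$ we have

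$$\tilde g\pm g=b_1\big[\Gamma_+(\tilde g_0\pm g_0)+\Gamma_-(\tilde g_0\mp g_0)\big].$$

Splitting the integ(4.2) over unit intervals proves (ii). □

We now fix the scales. Let $S(u)=e^{-1/u}/(e^{-1/u}+e^{-1/(1-u)})$ on $(0,1)$, with $S=0$ to the left and $S=1$ to the right. All positive powers of $S$ and of $1-S$ are smooth. Let $\Lambda$ be smooth, even, nondecreasing on $[0,\infty)$, equal to $1$ on $[-4,4]$, and equal to $|u|$ for $|u|\ge5$.

For a large number $L$, put $L_j=8^jL$ for $j\geq1$. Consider a nonempty finite or infinite list of *centres* $s_1<s_2<\cdots$ with $s_{j+1}-s_j\ge15L_{j+1}$. Define a partition of unity by

$$\chi_{j+1}=1-\chi_j=S\Big(3\,\frac{s-s_j}{s_{j+1}-s_j}-1\Big)\quad\text{on }[s_j,s_{j+1}].$$

We take $\chi_1=1$ before $s_1$, and $\chi_j=1$ after $s_j$ if $s_j$ is the last centre. Put

$$d_j(s)=L_j\Lambda\Big(\frac{s-s_j}{L_j}\Big),\qquad d=\sum_j\chi_jd_j,\qquad I_j=[s_j-4L_j,s_j+4L_j].$$

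We use two choices of a speed $c$ and an amplitude $\alpha$:

$$\text{(I)}\quad \log c=\sum_j\chi_j\big(L_j^{1/3}-d_j^{1/3}\big),\qquad \alpha=\sum_j\alpha_j,\quad \alpha_j(s)=\tfrac12-\tfrac12S\Big(\frac{2|s-s_j|}{L_j}-1\Big);$$

$$\text{(II)}\quad \log c=-d^{1/3},\qquad\alpha=0.$$

In both cases $0<c\le1$, and $d=L_j$ on $I_j$. In case (I), $c=1$ on $I_j$. Put

$$\beta=\sqrt{1-\alpha^2},\qquad\lambda=c'/c,\qquad\varepsilon=c\,d^{-4/3}.$$

From now on, all constants are independent of $L$ and of the centres. Where $\chi_j>0$ we have $d_j/2\le d\le2d_j$. It follows that

$$|d^{(i)}|\le C_id^{1-i},\qquad|\lambda^{(i)}|\le C_id^{-2/3-i}\quad(i\ge0),\qquad\int_{\mathbb R}d^{-4/3}\le CL^{-1/3}.\tag{4.3}$$

For a smooth kernel $F$, define the symmetric kernels

$$V[F](s,t)=c(s)\,\partial_1F(s,t)+c(t)\,\partial_1F(t,s),$$

$$M[F](s,t)=V[F](s,t)-\tfrac12V[F](s,s)-\tfrac12V[F](t,t).$$

To interpret them, suppose that $F(s,t)=\langle x(t),Jx(s)\rangle$ and put $a(s)=-c(s)\frac d{ds}Jx(s)$. Then $M[F](s,t)=\langle x(s)-x(t),a(s)-a(t)\rangle$.

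**Proposition 4.3.** *There are $\gamma,\tau_0\in(0,1)$ such that, for all large $L$, all lists of centres, and either choice (I) or (II), there is a smooth kernel $G$ with the following properties.*

(i) *Each derivative of $G$ is bounded by a constant, $G(s,s)\le4$, and $\partial_1\partial_2G\ge\gamma$ for $|\tau|\le\tau_0$.*

(ii) *$M[G](s,t)\ge(\varepsilon(s)+\varepsilon(t))\min\{1,\tau^2\}$, and $-c(s)\,\partial_1G(s,s)\ge\varepsilon(s)$.*

(iii) *There is a decreasing function $\rho:\mathbb R\to[\frac12,1]$ such that*

$$G(s,t)=\rho(s)\rho(t)\,\alpha(s)\,[\alpha(t)\cos\tau-\alpha'(t)\sin\tau]$$

*whenever $|\tau|>2$ and $s,t$ do not lie in the same $I_j$.*

(iv) *For every sequence $\theta_n\to\infty$ there are $x_n\in X$ with $\langle x_l,Jx_n\rangle=G(\theta_n,\theta_l)$ for all $n,l$.*

(v) *For finite lists, $c$, $G$ and their derivatives are jointly continuous in their arguments and the centres. Their values for $s,t\le s_j+1$ do not depend on the presence or position of centres after $s_j$.*

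*Proof.* Write $O_*(f)$ for a smooth kernel supported in $|\tau|\le2$ whose derivatives of each order, including order zero, are $O(f(t))$. Put

$$H(s,t)=\beta(s)\beta(t)k(\tau)+\alpha(s)\alpha(t)\cos\tau.$$

This is the Gram kernel of a curve on the unit sphere of a Hilbert space. We shall correct it so that the leading terms of $V[H]$ cancel. Let

$$\tilde\sigma_j(s)=S\Big(\frac{|s-s_j|}{L_j}-2\Big)^{1/2},\qquad\sigma_j=(1-\tilde\sigma_j^2)^{1/2},\qquad\mu_j=L_j^{-1/3}.$$

Note that $\mu:=\sum_{j\ge1}\mu_j=L^{-1/3}$.

*Step 1. We construct a correction for the changes of speed.*

With $C_0$ as in (4.3), put

$$\zeta_\pm=\Big(\prod_j\tilde\sigma_j\Big)\big(C_0d^{-2/3}\pm\lambda/2\big)^{1/q},\qquad f_0=\zeta_+^q+\zeta_-^q.$$

Since $\lambda=0$ on every $I_j$, we have $\zeta_+^q-\zeta_-^q=\lambda$. By Lemma 4.2 and (4.3), the kernel

$$F_0=\sum_\pm\zeta_\pm(s)\zeta_\pm(t)^{q-1}(\tilde g\pm g)(\tau)=f_0(t)\tilde g(\tau)+\lambda(t)g(\tau)+O_*(d^{-5/3})\tag{4.4}$$

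is representable.

*Step 2. We construct a correction for the changes of $\alpha$.*

In case (II), or if there is no $j$th centre, put $F_j=H$ and $E_j=0$. Otherwise put $B=\beta/\sqrt2$ and define $\vartheta_j\in(-\pi/4,\pi/4)$ by

$$\mu_j\,\delta\,B^{m-1}\sin\vartheta_j\cos\vartheta_j=-\alpha_j'.\tag{4.5}$$

This is possible for large $L$, and $\vartheta_j^{(i)}=O(L_j^{-2/3-i})$. Let $v_0$ be a Hilbert space curve with Gram kernel $k(\tau)$, and set

$$w(s)=\big(B\sigma_j,\ \alpha e^{is},\ B\sigma_j\cos\vartheta_j\,e^{-i(1+\xi)s},\ B\sin\vartheta_j\,e^{i\xi s}\big),\qquad v=\beta\tilde\sigma_jv_0.\tag{4.6}$$

Then $P(w)=0$. Also $|w|^2+|v|^2=1$, because $\sigma_j=1$ wherever $\vartheta_j\ne0$. Let $F_j$ be the mean of (4.1) over $\xi$.

The two inner products in (4.1) contribute $H+E_j$, where $E_j$ is supported in $I_j\times I_j$. The kernel $E_j$ is a fixed finite linear combination of kernels $f(s)f(t)h(\tau)$, with

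$$f=O(1),\qquad f^{(i)}=O(1/L_j)\ \ (i\ge1),\qquad h\text{ even with bounded derivatives}.\tag{4.7}$$

Explicitly, $h$ is one of $1$, $b(\tau)\cos\tau$, $b$, $k$.

The expression $DP(w(t))w(s)$ has one term for each coordinate. The $z_0$ term is zero. The $z_3$ term is a nonrandom multiple of $\sin\xi\tau$, so its mean is zero. The other two terms contain the factor $\sin\vartheta_j(t)$, and where it is nonzero we have $|w(t)|=1$. By (4.5), their contribution to $\mu_jF_j$ is

$$-\alpha(s)\alpha_j'(t)\sin\tau+\frac{\beta(s)\cos\vartheta_j(s)}{\beta(t)\cos\vartheta_j(t)}\,\alpha(t)\alpha_j'(t)\,\kappa(\tau).$$

Now let $\zeta_0=(1-\mu-\tilde g(0)f_0)^{1/q}$, and define the representable kernel

$$G_0=\zeta_0(s)\zeta_0(t)^{q-1}H+F_0+\sum_{j\ge1}\mu_jF_j.$$

It satisfies $G_0(s,s)=1$. In case (a) only, we then add $2\sum_j\mu_j\alpha_j(s)\alpha_j(t)\cos\tau$ to $G_0$. These extra terms have the form (4.7), and we include them in the terms $\mu_jE_j$.

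The function $f_0$ vanishes within distance $2$ of the support of $\alpha$. Therefore

$$\begin{aligned}G_0={}&H-\alpha(s)\alpha'(t)\sin\tau+(\alpha\alpha')(t)\,\kappa(\tau)+\lambda(t)g(\tau)\\&+f_0(t)\,[\tilde g(\tau)-\tilde g(0)k(\tau)]+\sum_j\mu_jE_j+O_*(d^{-4/3}).\end{aligned}\tag{4.8}$$

*Step 3. We claim that $V[G_0]$ and each of its derivatives are $O(\varepsilon(s)+\varepsilon(t))$.*

First, the kernel

$$\partial_1\big[\alpha(s)\alpha(t)\cos\tau-\alpha(s)\alpha'(t)\sin\tau\big]=-[\alpha(s)\alpha(t)+\alpha'(s)\alpha'(t)]\sin\tau$$

is antisymmetric, and $c=1$ on the support of $\alpha$. So this part of $G_0$ contributes exactly zero, even when $s$ and $t$ lie near different centres.

Second, for $|\tau|\le2$ we have $c(s)-c(t)=c(t)\lambda(t)\tau+O(\varepsilon(t))$, and the derivatives of the remainder obey the same bound. Also $\beta(s)=\beta(t)=1$ there if $\lambda(t)\ne0$. Hence

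$$V[\beta(s)\beta(t)k(\tau)]=c(t)\,[-2(\alpha\alpha')(t)\,k(\tau)+\lambda(t)\,\tau k'(\tau)]+O_*(\varepsilon).\tag{4.9}$$

Third, suppose that $f=O(d^{-2/3})$, that $f^{(i)}=O(d^{-4/3})$ for $i\ge1$, and that $h$ is smooth and supported in $[-2,2]$. Then

$$V[f(t)h(\tau)]=c(t)f(t)\,[h'(\tau)+h'(-\tau)]+O_*(\varepsilon).$$

The leading term vanishes when $h$ is even, which disposes of the $f_0$ term in (4.8). Since $\kappa'=k$ and $2g'=-\tau k'$, the terms containing $\kappa$ and $g$ cancel the leading terms in (4.9).

Fourth, $c=1$ on $I_j$ whenever $E_j\ne0$. For a kernel as in (4.7), on $I_j\times I_j$,

$$V[f(s)f(t)h(\tau)]=[f'(s)f(t)+f(s)f'(t)]\,h(\tau).$$

So $V[\mu_jE_j]$ and its derivatives are $O(L_j^{-4/3})=O(\varepsilon)$ there, and they vanish elsewhere.

Finally, $V[O_*(d^{-4/3})]=O_*(\varepsilon)$. This proves the claim.

*Step 4. We claim that a slight damping gives (i), (ii), (iii) and (v).*

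For a constant $K\ge1$, put

$$\rho(s)=\exp\Big(-K\int_{-\infty}^sd^{-4/3}\Big),\qquad G(s,t)=\rho(s)\rho(t)G_0(s,t).$$

We choose $K$ first, and then $L$ so large that $KL^{-1/3}$ is small. The constants $C$ in this step do not depend on $K$. By (4.3) and (4.8), $G-H$ and its derivatives are $O(KL^{-1/3})$.

We have $\beta(s)\beta(t)\ge3/4$ and $\beta(s)\beta(t)+\alpha(s)\alpha(t)\le1$. Lemma 4.2(i) therefore gives $\gamma$ and $\tau_0$, depending only on $k$, such that (i) holds and

$$G(s,s)-G(s,t)\ge\gamma\qquad(|\tau|\ge\tau_0).\tag{4.10}$$

Since $c\rho'=-K\varepsilon\rho$,

$$V[G]=\rho(s)\rho(t)V[G_0]-K\,[\varepsilon(s)G(s,t)+\varepsilon(t)G(t,s)].\tag{4.11}$$

For $|\tau|\ge\tau_0$, Step 3 and (4.10) give $M[G]\ge(K\gamma-C)(\varepsilon(s)+\varepsilon(t))$.

For $|\tau|\le\tau_0$, the bound $|\varepsilon'|\le CL^{-2/3}\varepsilon$ gives

$$-\partial_1\partial_2V[G]\ge(K\gamma/2-C)(\varepsilon(s)+\varepsilon(t)).$$

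For $t\le s$ we have $M[G](s,t)=-\frac12\iint_{[t,s]^2}\partial_1\partial_2V[G]$, and $\varepsilon$ varies by a factor less than $2$ on unit intervals. Hence

$$M[G]\ge\tfrac14(K\gamma/2-C)(\varepsilon(s)+\varepsilon(t))\,\tau^2\qquad(|\tau|\le\tau_0).$$

On the diagonal, (4.11) gives $-c(s)\,\partial_1G(s,s)\ge(K/2-C)\varepsilon(s)$. A large fixed $K$ now gives (ii). Property (iii) follows from (4.8), and (v) follows from the defining formulas.

*Step 5. We claim that (iv) holds.*

In case (b), $G_0$ is represented by unit vectors $y(s)\in L^q(\nu)$. The vectors $x_n=\rho(\theta_n)\mathcal Jy(\theta_n)\in L^p(\nu)$ satisfy $Jx_n=\rho(\theta_n)y(\theta_n)$. Their closed span is separable, so it embeds isometrically in $L^p[0,1]$, and hence in $X$.

In case (a), we must replace the measure by a countable sum. It suffices to split $G_0$ into countably many pieces, each represented on $\{\theta_n\}$ by vectors of $\ell^2(Z)$. Positive semidefinite kernels are such pieces.

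So is every kernel represented, with a finite measure, by functions satisfying

$$y_\omega(\theta_n)=t_nv_\omega\quad\text{for all }n>n_0,\tag{4.12}$$

where the scalars $t_n$ do not depend on $\omega$. Indeed, consider the finite matrix of pairings $\langle u,\mathcal Ju'\rangle$, where $u,u'$ range over $v_\omega$ and the $y_\omega(\theta_n)$ with $n\le n_0$. Its integral is a finite positive combination of its values. Since $\mathcal J(tv)=t\mathcal Jv$ for real $t$, the same combination reproduces the kernel at all pairs of indices.

By Lemma 4.2(ii), $F_0$ is a countable sum of kernels satisfying (4.12) with $t_n=0$.

For $F_j$, replace $w$ in (4.6) by

$$w^\pm(s)=w(s)\pm\big(0,(\alpha-\alpha_j)(s)e^{-is},0,0\big).$$

These curves agree with $w$ on $I_j$. Off $I_j$ they equal $2\alpha(s)\cos s\,(0,1,0,0)$ and $2\alpha(s)\sin s\,(0,i,0,0)$ respectively. By the last assertion of Lemma 4.1, their kernels without the $v$ part satisfy (4.12).

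Since $DP(w^\pm(t))=DP(w(t))$, averaging (4.1) over the sign and over $\xi$ gives

$$F_j+(\alpha-\alpha_j)(s)\,(\alpha-\alpha_j)(t)\cos\tau.$$

Adding the positive semidefinite kernel $(\alpha+\alpha_j)(s)\,(\alpha+\alpha_j)(t)\cos\tau$ gives

$$F_j+2\alpha_j(s)\alpha_j(t)\cos\tau+2\alpha(s)\alpha(t)\cos\tau.$$

The second term is the one added in Step 2. The third terms, with their weights $\mu_j$, can be subtracted from $\zeta_0(s)\zeta_0(t)H$. That kernel stays positive semidefinite because $3\mu<1$.

We obtain $y_n\in\ell^2(Y^*)$ representing $G_0$ on $\{\theta_n\}$. Take $x_n=\rho(\theta_n)\mathcal Jy_n\in\ell^2(Y)$, with $\mathcal J$ acting coordinatewise. □

Next we pass from the kernel to exact proximal sequences. No regularity of $\{r_n\}$ is needed.

**Lemma 4.4.** *There are constants $r_*,\eta\in(0,1)$ with the following property. Let $0<r_n\le r_*$ and $\sum r_n=\infty$. Then (4.14) below defines points $0=\theta_0<\theta_1<\cdots\to\infty$ with*

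$$\tfrac12r_nc(\theta_n)\le h_n:=\theta_n-\theta_{n-1}\le\min\{1,\,2r_nc(\theta_n)\}.$$

*Suppose in addition that*

$$r_nc(\theta_n)\le\eta\,d(\theta_n)^{-4/3}\qquad(n\ge1).\tag{4.13}$$

*Then the sequence in Proposition 4.3(iv) satisfies (1.1) for a maximal monotone operator $T$ with $0\in T0$.*

*Proof.* For $0\le h\le\tau_0$, put

$$Q(\theta,h)=\frac{\partial_1\partial_2G(\theta+h,\theta+h)}{\int_0^1\partial_1\partial_2G(\theta+uh,\theta+h)\,du}.$$

Then $Q(\theta,0)=1$ and $|\partial_hQ|\le C$. Choose $h_*\le\tau_0$ so that $\frac12\le Q\le2$ for $h\le h_*$. For small $r_*$, the equation

$$h_n=r_n\,c(\theta_{n-1}+h_n)\,Q(\theta_{n-1},h_n)\tag{4.14}$$

is a fixed point equation for a uniform contraction of $[0,h_*]$. This defines $h_n$, continuously in the data, and gives the stated bounds. Since $c$ is positive and continuous, $\sum r_n=\infty$ forces $\theta_n\to\infty$.

Define $a_n$ by the quotient in (1.2). Then $\langle x_l,a_n\rangle=-c(\theta_n)\,\partial_1G(\theta_n,\theta_l)+R_n(\theta_l)$, where

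$$R_n(t)=c(\theta_n)\Big[\partial_1G(\theta_n,t)-Q(\theta_{n-1},h_n)\int_0^1\partial_1G(\theta_{n-1}+uh_n,t)\,du\Big].$$

The definition of $Q$ gives $R_n'(\theta_n)=0$. Proposition 4.3(i) and (4.13) give

$$|R_n|+|R_n''|\le Cc(\theta_n)h_n\le2C\eta\,\varepsilon(\theta_n).$$

For small $\eta$, it follows that $|R_n|\le\varepsilon(\theta_n)$ and

$$|R_n(t)-R_n(\theta_n)|\le\varepsilon(\theta_n)\min\{1,(t-\theta_n)^2\}.$$

By Proposition 4.3(ii), we get $\langle x_n,a_n\rangle\ge0$ and

$$\langle x_n-x_l,a_n-a_l\rangle=M[G](\theta_n,\theta_l)+R_n(\theta_n)-R_n(\theta_l)+R_l(\theta_l)-R_l(\theta_n)\ge0.$$

Thus $\{(x_n,a_n):n\ge1\}\cup\{(0,0)\}$ is monotone. Let $T$ be any maximal monotone extension. □

## 5. Nonconvergence Theorems

**Theorem 5.1.** *Suppose that Assumption N holds, and let $\{r_n\}\subset(0,\infty)$ be bounded. The following are equivalent.*

(i) *$\{r_n\}$ satisfies (S).*

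(ii) *For every maximal monotone $T$ with $T^{-1}0\ne\emptyset$ and every $x_0\in X$, all weak cluster points of (1.1) are zeros of $T$.*

*If $\sum r_n=\infty$ and (S) fails, then $T$ and $x_0$ can be chosen so that $0\in T0$, the sequence (1.1) is not weakly convergent, and it has a weak cluster point outside $T^{-1}0$.*

*Proof.* Theorem 3.1 shows that (i) implies (ii). If $\sum r_n<\infty$, take $T=J$ and $x_0\ne0$. Then $x_n=x_0/\prod_{i\le n}(1+r_i)$ has a nonzero limit, so (ii) fails.

Now assume that $\sum r_n=\infty$ and that (S) fails. Multiplying all $r_n$ by a constant does not affect (S) and only rescales $T$. So we may assume $r_n\le r_*$. We use choice (I) with a fixed large $L$, and write $t_n=\sum_{i\le n}r_i$.

*Step 1. We claim that (4.13) can fail only within fixed distances of the centres.*

Choose increasing numbers $D_j\ge5L_j$ such that

$$\exp(L_j^{1/3}-u^{1/3})\le\eta\,(2u)^{-4/3}\qquad(u\ge D_j).$$

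We require $s_j-s_{j-1}\ge3D_j$, where $s_0=0$ is not a centre. Put $Z_j=[s_j-D_j,s_j+D_j]$.

If $s\notin\bigcup_jZ_j$ and $\chi_j(s)>0$, then $d_j(s)\ge D_j$ and $d(s)\le2d_j(s)$. The formula for $\log c$ gives $c(s)\le\eta\,d(s)^{-4/3}$, as claimed. On $Z_j$ we have

$$d\le D_j,\qquad \exp(-D_j^{1/3})\le c\le1.\tag{5.1}$$

*Step 2. We claim that, for each $j$, there are arbitrarily large $N$ such that*

$$r_n\le\eta D_j^{-4/3}\quad\text{whenever}\quad|t_n-t_N|\le\ell_j:=2D_j\exp(D_j^{1/3}).\tag{5.2}$$

Since (S) fails, for every $\epsilon>0$ there is a finite block of terms smaller than $\epsilon$ whose sum exceeds $1/\epsilon$. As $\epsilon\to0$, such blocks avoid any given finite set of indices.

Take a block whose terms are smaller than $\eta D_j^{-4/3}$ and whose sum exceeds $2\ell_j+1$. Let $N$ be the first index at which its partial sum exceeds $\ell_j$. Every $n$ with $|t_n-t_N|\le\ell_j$ then lies in the block.

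*Step 3. We claim that the centres can be chosen so that $\theta_{N_j}=s_j$, with $N_j$ satisfying (5.2).*

Suppose $s_1,\ldots,s_{j-1}$ have been chosen. For $z\ge z_0:=s_{j-1}+3D_j$, let $\theta_n(z)$ be given by (4.14) for the list $s_1,\ldots,s_{j-1},z$. By Proposition 4.3(v), each $\theta_n(z)$ is continuous in $z$.

Since $\theta_n(z_0)\to\infty$, Step 2 gives an index $N_j$ satisfying (5.2) with $\theta_{N_j}(z_0)>z_0$. On the other hand, $\theta_{N_j}(z)\le N_j$ for all $z$. By the intermediate value theorem, $\theta_{N_j}(z)=z$ for some $z>z_0$. Take this $z$ as $s_j$. By Proposition 4.3(v), later centres leave $\theta_0,\ldots,\theta_{N_j}$ unchanged.

*Step 4. We claim that (4.13) holds for all $n$.*

By Step 1, it suffices to consider $\theta_n\in Z_j$. All $\theta_i$ between $\theta_n$ and $\theta_{N_j}$ lie in $Z_j$. The bound $h_i\ge\frac12r_ic(\theta_i)$ and (5.1) give $|t_n-t_{N_j}|\le\ell_j$. Now (5.1) and (5.2) give (4.13).

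Lemma 4.4 therefore provides an operator $T$ with $0\in T0$ and a sequence (1.1) with $\langle x_l,Jx_n\rangle=G(\theta_n,\theta_l)$.

*Step 5. We claim that this sequence has the stated properties.*

On $[s_j-L_j/2,s_j+L_j/2]$ we have $\alpha=\frac12$ and $\alpha'=0$. If $\theta_n$ lies in this interval and $j\ge2$, Proposition 4.3(iii) gives

$$\langle x_n,Jx_{N_1}\rangle=\tfrac14\rho(s_1)\rho(\theta_n)\cos(s_1-\theta_n).\tag{5.3}$$

Since $h_n\le1$, the cosine takes values above $\frac12$ and below $-\frac12$ in each such interval, even if only even $n$ are used. Hence neither $\{x_n\}$ nor $\{x_{2n}\}$ converges weakly.

Pass to a subsequence along which $x_{N_j}\rightharpoonup z$ and $e^{is_j}\to e^{is_*}$. Proposition 4.3(iii) gives, for every $n$,

$$\langle z,Jx_n\rangle=\tfrac12\rho(\infty)\rho(\theta_n)\,\alpha(\theta_n)\cos(\theta_n-s_*).$$

This has no limit as $n\to\infty$, for the same reason. If $z$ were a zero of $T$, then both $\phi(z,x_n)$ and $\phi(0,x_n)$ would converge, and so would $\langle z,Jx_n\rangle$. Thus $z\notin T^{-1}0$. □

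**Corollary 5.2.** *Let $Y$ be finite-dimensional, smooth, strictly convex and non-Euclidean, and let $X=\ell^2(Y)$. For a bounded sequence $\{r_n\}\subset(0,\infty)$, the algorithm (1.1) converges weakly to a zero, for every starting point and every maximal monotone operator having a zero, if and only if (S) holds.*

*Proof.* Combine Theorems 3.1 and 5.1. □

For example, $r_n=1/\log\log(n+20)$ is not admissible in any of these spaces. The next theorem should be compared with the rate $O(n^{-1/2})$ given by (1.3).

**Theorem 5.3.** *Suppose that Assumption N holds, and let $\epsilon_n\to0$. There are a maximal monotone $T$ with $0\in T0$ and a point $x_0$ such that the sequence (1.1), with $r_n\equiv1$, satisfies*

$$\min\{\|x_n-x_{n-1}\|,\ \|Jx_n-Jx_{n-1}\|\}\ge\epsilon_n$$

*for infinitely many $n$.*

*Proof.* After rescaling $T$, we may work with $r_n\equiv r_*$. Use choice (II). For large $L$ we have $c=\exp(-d^{1/3})\le\eta\,d^{-4/3}$ everywhere, so (4.13) holds for every list of centres.

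Let $n=n_j$ be the first index with $\theta_n\ge s_j$. Then $n\ge s_j$ and $h_n\ge\frac12r_*\exp(-L_j^{1/3})$. By Proposition 4.3(i),

$$\langle x_n-x_{n-1},Jx_n-Jx_{n-1}\rangle=\iint_{[\theta_{n-1},\theta_n]^2}\partial_1\partial_2G\ge\gamma h_n^2.$$

All iterates have norm at most $2$. So both norms in the statement are at least $\gamma r_*^2\exp(-2L_j^{1/3})/16$. This bound does not depend on the centres. Choose $s_j$ so large that $\epsilon_n$ is below it for all $n\ge s_j$. □

We return to the scheme of [7]. Let $f:X\times X\to\mathbb R$ satisfy conditions (A1)–(A4) of that paper:

- $f(x,x)=0$;
- $f(x,y)+f(y,x)\le0$;
- $f(\cdot,y)$ is upper semicontinuous along segments;
- $f(x,\cdot)$ is convex and lower semicontinuous.

Its resolvent $K_rx$ is the unique $u\in X$ with $f(u,y)+\frac1r\langle y-u,Ju-Jx\rangle\ge0$ for all $y$ [6]. Take $C=X$, $A=0$, $T=\widetilde T=0$ and zero anchor weights in [7, (4.1)]. For any relaxation weights, that scheme becomes

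$$u_{n+1}=K_{r_n}K_{r_n}u_n,\qquad n=0,1,2,\ldots.\tag{5.4}$$

**Corollary 5.4.** *Let $X=\ell^2(\ell_p^2)$ with $2<p<\infty$. Let $\{r_n\}$ be a bounded, nonsummable positive sequence violating (S). There are a bifunction $f$ satisfying (A1)–(A4), with $f(0,\cdot)\ge0$, and a point $u_0$ such that (5.4) does not converge weakly. In particular, [7, Theorem 4.2] does not extend to any nonsummable null sequence of parameters.*

*Proof.* Apply the construction of Theorem 5.1 to the sequence $r_0,r_0,r_1,r_1,\ldots$, which also violates (S). It yields pairs $(x_n,a_n)$.

The duality mapping of $\ell_p^2$ is the Lipschitz gradient of a convex function. The Baillon–Haddad inequality [17], applied coordinatewise, gives

$$\|Jx_n-Jx_{n-1}\|^2\le C\langle x_n-x_{n-1},Jx_n-Jx_{n-1}\rangle\le C'h_n^2.$$

By the upper bound on $h_n$ in Lemma 4.4, all $a_n$ lie in a closed ball $B$ centred at $0$.

Extend $\{(x_n,a_n)\}\cup\{(0,0)\}$ to a set $M$ that is maximal among the monotone subsets of $X\times B$. By Lemma 2.3, its domain is $X$. By maximality, it is sequentially closed for norm convergence in $X$ and weak convergence in $B$. Hence

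$$f(x,y)=\sup_{a\in Mx}\langle y-x,a\rangle$$

satisfies (A1)–(A4), and $f(0,\cdot)\ge0$.

Since $f(x_n,y)\ge\langle y-x_n,a_n\rangle$, the sequence $u_n=x_{2n}$ satisfies (5.4). By (5.3), it does not converge weakly. □

*Remark 5.5.* The necessity of (S) has been proved only for bounded parameters and under Assumption N. That assumption does not cover every infinite-dimensional non-Hilbert space; in particular, $\ell^p$ is not treated. In $L^p[0,1]$ our positive statement concerns weak cluster points, and their uniqueness is not asserted. The operators constructed here are not claimed to be subdifferentials.
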